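\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ln}{\mathcal{L}_n}
\newcommand{\Gn}{\mathcal{G}_n}
\newcommand{\Nn}{\mathcal{N}_n}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bt}{\boldsymbol{\theta}}

\title{KAPLAN by Reflection: An Elementary Proof of the Hellinger Rate for Kolmogorov-Arnold Hazard Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazard regression uses right-censored data to estimate how the risk of an event varies with covariates and time. Boulitsakis Logothetis, Wood and Li\`o proved that KAPLAN-HR, a maximum-likelihood estimator over B-spline Kolmogorov-Arnold Networks (KANs), converges in Hellinger distance at rate $n^{-r/(2r+1)}\sqrt{\log n}$ when the true log-hazard is a KAN with $r$-smooth edges. Their proof passes through bracketing integrals and the general rate theory of empirical processes. We give a short, self-contained proof. Its probabilistic content is Markov's inequality applied to finitely many functions: the networks with rounded coefficients, and the reflection of one approximating network through the true log-hazard. The argument covers every depth and smoothness, allows the same optimisation error, and adds an exponential tail bound.
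\end{abstract}

\section{Introduction}

In a survival study, many subjects leave observation before the event of interest occurs. Hazard regression handles such right-censored data by modelling the conditional log-hazard and maximising the likelihood of what was observed \cite{kooperberg}. With many covariates, useful convergence rates require some structure in the log-hazard.

Kolmogorov-Arnold Networks (KANs) \cite{liu} supply one such structure, building multivariate functions from sums and compositions of univariate ones. Boulitsakis Logothetis, Wood and Li\`o \cite{kaplan} model the log-hazard by a B-spline KAN and call the estimator KAPLAN-HR. Their main theorem gives it the univariate nonparametric rate, up to a logarithm, whenever the truth is a KAN with smooth edges.

Theirs is the only proof of this theorem that we know. It uses four propositions, four lemmas and a corollary to apply a general rate theorem \cite[Thm.~3.4.12]{vdvw}, which itself rests on chaining and peeling. It then reopens the derivation of that theorem to admit inexact maximisers. However, the stated rate already contains a logarithmic factor, and this is enough to pay for rounding every coefficient to polynomial precision. The problem is therefore essentially finite.

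We make three contributions. (i) We prove the theorem with one union bound, using a classical inequality for square roots of likelihood ratios. (ii) We absorb the approximation error into that same union bound by adding a single reflected function, so that no divergence between the truth and its approximant has to be estimated. (iii) We obtain a non-asymptotic bound that is uniform over the target class and over the covariate and censoring distributions. Beyond calculus and elementary probability, we use only the basic properties of B-splines stated in Section~\ref{sec:method}.

\section{Preliminaries}

Let $X\in[0,1]^d$ be a covariate vector with law $P_X$, let $T$ be an event time, and let $C\in[0,1]$ be a censoring time. The data are $n$ independent copies of $(X,Y,\Delta)$, where $Y=\min\{T,C\}$ and $\Delta=\mathbf{1}\{T\le C\}$. Put $d_0=d+1$ and $\mathcal{Z}=[0,1]^{d_0}$.

\paragraph{Hazard model} A \emph{log-hazard} is any bounded measurable function $g:\mathcal{Z}\to\mathbb{R}$. It specifies the hazard $e^{g(\x,t)}$ at covariate value $\x$ and time $t$. The log-likelihood of one observation and its sample average are
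\begin{equation}\label{eq:lik}
 q_g(\x,y,\delta)=\delta\,g(\x,y)-\int_0^y e^{g(\x,t)}\,dt,
 \qquad
 \Ln(g)=\frac1n\sum_{i=1}^n q_g(X_i,Y_i,\Delta_i).
\end{equation}

\section{Methodology}\label{sec:method}

We recall the model of \cite{kaplan}. Fix a depth $D\ge1$ and widths $d_1=\dots=d_{D-1}=Q$ and $d_D=1$. The KAN with univariate \emph{edges} $\varphi_{\ell,i,j}$ maps $\mathbf{z}^{(0)}\in\mathcal{Z}$ to $z_1^{(D)}$, where
\begin{equation}\label{eq:kan}
 z_j^{(\ell)}=\sum_{i=1}^{d_{\ell-1}}\varphi_{\ell,i,j}\bigl(z_i^{(\ell-1)}\bigr),
 \qquad 1\le\ell\le D,\quad 1\le j\le d_\ell .
\end{equation}

\paragraph{Spline edges} In KAPLAN-HR each edge is a spline $\sum_k\theta_kB_k$ of order $m\ge2$ on a compact interval $I$. The knots $\xi_1\le\dots\le\xi_{J+2m}$ consist of $m$ copies of each endpoint and $J$ equally spaced interior points, so the mesh is $h=|I|/(J+1)$. We use the following standard facts \cite[Ch.~IX]{deboor}. The B-splines $B_1,\dots,B_{J+m}$ are continuous, non-negative and linearly independent on $I$. Each $B_k$ is a polynomial of degree less than $m$ between consecutive knots and vanishes outside $[\xi_k,\xi_{k+m}]$. Finally, Marsden's identity \cite{marsden} holds:
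\begin{equation}\label{eq:marsden}
 (z-y)^{m-1}=\sum_k B_k(z)\prod_{i=1}^{m-1}(\xi_{k+i}-y),\qquad z\in I,\ y\in\mathbb{R}.
\end{equation}
Its leading coefficient in $y$ gives $\sum_kB_k=1$, so a spline is bounded by $\max_k|\theta_k|$.

\section{Theoretical Analysis}\label{sec:theory}

Fix integers $m>r\ge1$ and constants $1\le M_0<M$. The class $\mathcal{F}_r^{\mathrm{KAN}}$ consists of the networks \eqref{eq:kan} that are bounded by $M_0$ on $\mathcal{Z}$ and whose edges lie in $W^{r,\infty}$ with $\|\varphi^{(j)}\|_\infty\le M$ for $0\le j\le r$. Each edge is defined on a compact interval containing all its inputs.

Fix a coefficient cap $C_\theta>M$ and compact intervals $I_1\supseteq[0,1]$ and $I_{\ell+1}\supseteq[-d_{\ell-1}C_\theta,\,d_{\ell-1}C_\theta]$ for $1\le\ell<D$. Let $g_{\bt}$ be the network whose layer-$\ell$ edges are splines of order $m$ on $I_\ell$, with $J_n\asymp n^{1/(2r+1)}$ interior knots and with all coefficients collected in $\bt$. The sieve is
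\[
 \Gn=\{g_{\bt}:\ \|\bt\|_\infty\le C_\theta,\ \|g_{\bt}\|_\infty\le2M_0\}.
\]
This spells out the conventions of \cite[App.~A]{kaplan}. There the intervals are enlarged so that consecutive layers compose, and $C_\theta$ is a constant large enough to hold the coefficients of the approximating splines. We show that every $C_\theta>M$ suffices.

Let $\mathbb{P}_{g,\x}$ be the law of $(Y,\Delta)$ given $X=\x$ when the log-hazard is $g$ and the censoring law is the true one. With $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, the loss is
\[
 d_H^2(g,g^*)=\E_{X\sim P_X}\,H^2(\mathbb{P}_{g,X},\mathbb{P}_{g^*,X}).
\]

\paragraph{Assumptions} We keep the hypotheses and labels of \cite{kaplan}.
\begin{itemize}[leftmargin=3em,itemsep=1pt]
 \item[(C1)] Given $X$, the times $T$ and $C$ are independent.
 \item[(C2)] The conditional hazard of $T$ on $[0,1]$ is $e^{g^*}$, where $\|g^*\|_\infty\le M_0$.
 \item[(C3)] The conditional law of $C$ consists of a continuous density on $[0,1)$ and a possible atom at $1$.
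 \item[(C4)] $g^*\in\mathcal{F}_r^{\mathrm{KAN}}$.
 \item[(C5)] $\hat g_n\in\Gn$ and $\Ln(\hat g_n)\ge\sup_{\Gn}\Ln-\eta_n$, where $\eta_n\le C_\eta\,n^{-2r/(2r+1)}\log n$ for a constant $C_\eta$.
\end{itemize}

\begin{theorem}[KAPLAN-HR Hellinger rate]\label{thm:main}
Assume (C1)--(C5). There are constants $K$ and $n_0$ such that, for all $n\ge n_0$ and $u>0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:main}
 d_H^2(\hat g_n,g^*)\le K\,n^{-2r/(2r+1)}\log n+\frac{4u}{n}.
\end{equation}
In particular,
\[
 d_H(\hat g_n,g^*)=O_P\bigl(n^{-r/(2r+1)}\sqrt{\log n}\bigr).
\]
\end{theorem}

The last display is \cite[Thm.~1]{kaplan}. The constants do not depend on $g^*$, $P_X$ or the censoring law, and of (C3) we use only that $C\in[0,1]$.

\paragraph{Proof outline} The complete proof is in Appendix~\ref{app:proofs}. It has three ingredients.
\begin{enumerate}[itemsep=1pt]
 \item Proposition~\ref{prop:net}: Approximation and rounding. The sieve contains a function $g^*+v$ with $\|v\|_\infty=O(J_n^{-r})$. It also lies within $O(1/n)$ of a set of $e^{O(J_n\log n)}$ networks.
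 \item Proposition~\ref{prop:lik}: Likelihood bound. For any fixed log-hazard $g$, inside the sieve or not, $\Ln(g)$ is exponentially unlikely to lie much above $\Ln(g^*)-d_H^2(g,g^*)$.
 \item Reflection. For every sample, $\Ln(g^*+v)+\Ln(g^*-v)\ge2\Ln(g^*)-O(\|v\|_\infty^2)$.
\end{enumerate}
The upper bound on the likelihood of $g^*-v$ is therefore a lower bound on the likelihood of $g^*+v$, and hence on that of $\hat g_n$. Comparing this with the upper bound at the rounding of $\hat g_n$ gives the theorem.

\paragraph{Comparison with the original proof} The argument needs no brackets, entropy integrals, chaining or peeling, and no comparison between the Hellinger distance and the sup-norm. The slack $\eta_n$ is one additive term. No measurable selection theorem is needed, because \eqref{eq:main} holds for all near-maximisers at once on an event defined by finitely many random variables. The approximation step dispenses with Stein's extension theorem, derivative estimates for quasi-interpolants, and the stability theorem for the B-spline basis.

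\section{Related Work}

\paragraph{Hellinger rates for maximum likelihood} The general theory of sieve estimators is expressed through bracketing integrals \cite{wongshen,vdvw}, as is its recent extension to unbounded likelihood ratios \cite{kaji}. This theory underlies Hellinger rates for neural estimators of hazards and intensities \cite{nfm,kaplan,yara}. The alternative of a union bound over a discretised model is also classical; see Barron and Cover \cite{barroncover}, Li \cite{li} and Zhang \cite{zhang}. Our statistic $W$ and its tail bound come from that line of work, and appear in this form in \cite[Thm.~II.3]{brinda}.

The closest general argument is that of Foster, Block and Misra \cite[App.~B.4]{foster}, who use a cover at a single scale. They treat the approximant by a second probabilistic estimate, which leaves a $\chi^2$-divergence to be bounded in each application. The risk bounds in \cite{barroncover,li,brinda} similarly leave a Kullback-Leibler divergence. Here one pointwise identity, the reflection, replaces both the second estimate and the divergence calculation. We have not seen it used for this purpose.

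\paragraph{Kolmogorov-Arnold Network approximation} The approximation order $J^{-r}$ for KANs with smooth edges is due to Liu et al.\ \cite{liu}, and the form needed here is \cite[Prop.~1]{kaplan}. The Lipschitz dependence of the network on its coefficients, and of the log-likelihood on the network, is also used in \cite[Props.~2 and~3]{kaplan}. We reprove these facts. When comparing two compositions we require regularity of only one of them, as Schmidt-Hieber does \cite[Lem.~3]{schmidthieber}. That paper also covers networks by rounding their parameters. Lemma~\ref{lem:spline} is a version of the quasi-interpolation of de Boor and Fix \cite{deboorfix}, proved here for completeness.

\section{Conclusion}

The Hellinger rate of KAPLAN-HR follows from univariate spline approximation, rounding, and one union bound. The architecture enters only through Proposition~\ref{prop:net}, so the same proof applies to any uniformly bounded sieve of log-hazards with those two properties.

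\paragraph{Limitations} We simplify the proof and do not improve the rate. Like the original theorem, ours concerns a fixed architecture, pure spline edges on fixed knots, and the exact likelihood \eqref{eq:lik}. It does not show that a particular training algorithm achieves (C5). The exponent is free of the dimension, but the constants are not.

\begin{thebibliography}{99}
\small
\bibitem{kooperberg} C.~Kooperberg, C.~J. Stone, and Y.~K. Truong. Hazard regression. \emph{Journal of the American Statistical Association}, 90(429):78--94, 1995.

\bibitem{liu} Z.~Liu, Y.~Wang, S.~Vaidya, F.~Ruehle, J.~Halverson, M.~Solja\v{c}i\'c, T.~Y. Hou, and M.~Tegmark. KAN: Kolmogorov-Arnold networks. In \emph{International Conference on Learning Representations}, 2025.

\bibitem{kaplan} S.~Boulitsakis Logothetis, A.~Wood, and P.~Li\`o. KAPLAN: Kolmogorov-Arnold prognostic learnable activation networks for survival analysis. arXiv:2605.23082, 2026.

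\bibitem{vdvw} A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 2nd edition, 2023.

\bibitem{deboor} C.~de Boor. \emph{A Practical Guide to Splines}. Springer, revised edition, 2001.

\bibitem{marsden} M.~J. Marsden. An identity for spline functions with applications to variation-diminishing spline approximation. \emph{Journal of Approximation Theory}, 3:7--49, 1970.

\bibitem{wongshen} W.~H. Wong and X.~Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Annals of Statistics}, 23(2):339--362, 1995.

\bibitem{kaji} T.~Kaji. The Hellinger bounds on the Kullback-Leibler divergence and the Bernstein norm. arXiv:2601.17860, 2026.

\bibitem{nfm} R.~Wu, J.~Qiao, M.~Wu, W.~Yu, M.~Zheng, T.~Liu, T.~Zhang, and W.~Wang. Neural Frailty Machine: Beyond proportional hazard assumption in neural survival regressions. In \emph{Advances in Neural Information Processing Systems}, 2023.

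\bibitem{yara} A.~Yara and Y.~Terada. Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552, 2026.

\bibitem{barroncover} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37(4):1034--1054, 1991.

\bibitem{li} J.~Q. Li. \emph{Estimation of Mixture Models}. PhD thesis, Yale University, 1999.

\bibitem{zhang} T.~Zhang. From $\varepsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Annals of Statistics}, 34(5):2180--2210, 2006.

\bibitem{brinda} W.~D. Brinda and J.~M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087, 2018.

\bibitem{foster} D.~J. Foster, A.~Block, and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. arXiv:2407.15007, 2024.

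\bibitem{schmidthieber} J.~Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. \emph{Annals of Statistics}, 48(4):1875--1897, 2020.

\bibitem{deboorfix} C.~de Boor and G.~J. Fix. Spline approximation by quasiinterpolants. \emph{Journal of Approximation Theory}, 8:19--45, 1973.
\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Notation}

Write $\|\cdot\|$ for the sup-norm, $J=J_n$ and $w=\max(d_0,Q)$. The constants in $O(\cdot)$, and the meaning of ``large $n$'', depend only on $r,m,d,D,Q,M_0,M,C_\theta,C_\eta$, the intervals $I_\ell$, and the constants in $J\asymp n^{1/(2r+1)}$. Probabilities and expectations refer to the true law.

\subsection{Setup}

Call a network \emph{admissible} if, for each $\ell$, its layer-$\ell$ edges map $I_\ell$ into $[-C_\theta,C_\theta]$. By the choice of the intervals, an admissible network is well defined on $\mathcal{Z}$, and it is bounded by $wC_\theta$. Every $g_{\bt}$ with $\|\bt\|\le C_\theta$ is admissible.

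For a log-hazard $g$, define
\[
 \rho(g)=\E\,e^{(q_g-q_{g^*})/2},
 \qquad
 W(g)=\Ln(g)-\Ln(g^*)-2\log\rho(g).
\]

\subsection{Propositions}

\begin{proposition}[Approximation and rounding]\label{prop:net}
For large $n$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
 \item there is a deterministic $\bar g_n\in\Gn$ with $\|\bar g_n-g^*\|=O(J^{-r})$;
 \item there is a deterministic finite set $\Nn$ of admissible spline networks, with $\log|\Nn|=O(J\log n)$, such that each $g\in\Gn$ is within $O(1/n)$ of a member of $\Nn$ in sup-norm.
\end{enumerate}
\end{proposition}

\begin{proposition}[Likelihood bound]\label{prop:lik}
For all log-hazards $f$ and $g$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
 \item $d_H^2(g,g^*)\le W(g)+\Ln(g^*)-\Ln(g)$;
 \item $\mathbb{P}(W(g)>a)\le e^{-na/2}$ for every $a>0$;
 \item $|W(f)-W(g)|\le2(1+e^b)\|f-g\|$ whenever $\|f\|,\|g\|\le b$.
\end{enumerate}
\end{proposition}

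\subsection{Proof of Theorem~\ref{thm:main}}

Let $v=\bar g_n-g^*$, and take $n$ large enough that $\|v\|\le1$.

\paragraph{Step 1 - Union bound} Put $a=\frac2n\bigl(\log(|\Nn|+1)+u\bigr)$. By Proposition~\ref{prop:lik}(ii), with probability at least $1-e^{-u}$ we have $W\le a$ on the finite set $\Nn\cup\{g^*-v\}$. On this event, Propositions~\ref{prop:net}(ii) and~\ref{prop:lik}(iii), with $b=wC_\theta$, give
\begin{equation}\label{eq:event}
 W(\hat g_n)+W(g^*-v)\le2a+O(1/n).
\end{equation}

\paragraph{Step 2 - Reflection} The first term of $q_g$ is linear in $g$, so it cancels in a second difference. For every observation,
\begin{equation}\label{eq:reflect}
 2q_{g^*}-q_{g^*+v}-q_{g^*-v}
 =\int_0^Y e^{g^*}\bigl(e^{v}+e^{-v}-2\bigr)\,dt
 \le2e^{M_0}\|v\|^2,
\end{equation}
where the integrand is evaluated at $(X,t)$.

\paragraph{Step 3 - Rate balance} Add Proposition~\ref{prop:lik}(i) at $\hat g_n$ and at $g^*-v$, and discard the non-negative term $d_H^2(g^*-v,g^*)$:
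\[
 d_H^2(\hat g_n,g^*)\le W(\hat g_n)+W(g^*-v)+\bigl[\,2\Ln(g^*)-\Ln(\hat g_n)-\Ln(g^*-v)\,\bigr].
\]
Since $g^*+v\in\Gn$, (C5) gives $\Ln(\hat g_n)\ge\Ln(g^*+v)-\eta_n$. By \eqref{eq:reflect}, the term in square brackets is then at most $\eta_n+2e^{M_0}\|v\|^2$. Together with \eqref{eq:event}, this yields
\[
 d_H^2(\hat g_n,g^*)\le\frac{4u}{n}+\eta_n+O\Bigl(\frac{J\log n}{n}+J^{-2r}\Bigr).
\]
As $J/n\asymp J^{-2r}\asymp n^{-2r/(2r+1)}$, this is \eqref{eq:main}. Taking $u=\log n$ gives the $O_P$ statement. \qed

\subsection{Proofs of propositions}

\paragraph{Proof of Proposition~\ref{prop:net}}
(i) Choose $\gamma>0$ with $Me^\gamma<C_\theta$. Continue each edge of $g^*$ past the endpoints of its domain by its Taylor polynomials of degree $r-1$ at those endpoints. Within distance $\gamma$ of the domain, the result lies in $W^{r,\infty}$, with derivatives of orders $0,\dots,r$ bounded by $Me^\gamma$. Multiply it by a smooth $[0,1]$-valued cut-off that equals $1$ on the domain and $0$ at distance $\gamma$ or more, and restrict to $I_\ell$. The new edges are bounded by $Me^\gamma$ and have $W^{r,\infty}$-norm $O(1)$. They agree with the old edges at every input that occurs. So $g^*$ is an admissible network with $O(1)$-Lipschitz edges.

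Let $\bar g_n$ be obtained by replacing each new edge with the spline of Lemma~\ref{lem:spline}. For large $n$ its coefficients are bounded by $Me^\gamma+O(1/J)\le C_\theta$. Lemma~\ref{lem:perturb} gives $\|\bar g_n-g^*\|=O(J^{-r})$. Hence $\|\bar g_n\|\le2M_0$ for large $n$, and $\bar g_n\in\Gn$.

(ii) Let $\Nn$ consist of all $g_{\bt}$ whose coefficients lie in $[-C_\theta,C_\theta]\cap n^{-D}\mathbb{Z}$. There are $O(J)$ coefficients, so $\log|\Nn|=O(J\log n)$. Given $g\in\Gn$, round its coefficients towards zero to obtain $f\in\Nn$. This moves each edge by at most $n^{-D}$.

On each knot interval, an edge of $g$ is a polynomial of degree less than $m$ bounded by $C_\theta$. By rescaling to $[0,1]$ and equivalence of norms on such polynomials, its slope is $O(1/h)=O(J)$. The edges of $g$ are continuous, so they are $O(J)$-Lipschitz. Lemma~\ref{lem:perturb} gives $\|f-g\|=O(J^{D-1}n^{-D})=O(1/n)$. \qed

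\paragraph{Proof of Proposition~\ref{prop:lik}}
(i) Let $G_{\x}$ be the law of $C$ given $X=\x$, and let $S_g(y)=\exp(-\int_0^ye^{g(\x,t)}dt)$. By conditional independence,
\[
 \mathbb{P}_{g,\x}(Y\in dy,\,\Delta=1)=e^{g(\x,y)}S_g(y)\,G_{\x}([y,1])\,dy,
 \qquad
 \mathbb{P}_{g,\x}(Y\in dy,\,\Delta=0)=S_g(y)\,G_{\x}(dy).
\]
Thus $\mathbb{P}_{g,\x}$ has density $e^{q_g}$ with respect to a measure that does not depend on $g$. Expanding the square in $H^2$ and averaging over $X$ gives
\[
 d_H^2(g,g^*)=2-2\rho(g)\le-2\log\rho(g)=W(g)+\Ln(g^*)-\Ln(g).
\]

(ii) The variable $e^{nW(g)/2}$ is a product of $n$ independent copies of $e^{(q_g-q_{g^*})/2}/\rho(g)$, so it has mean $1$. Apply Markov's inequality.

(iii) Put $\varepsilon=(1+e^b)\|f-g\|$. By \eqref{eq:lik} and the mean value theorem, $|q_f-q_g|\le\varepsilon$ everywhere. Hence $|\Ln(f)-\Ln(g)|\le\varepsilon$ and $e^{-\varepsilon/2}\le\rho(f)/\rho(g)\le e^{\varepsilon/2}$. \qed

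\subsection{Technical Lemmas}

\begin{lemma}[Edge perturbation]\label{lem:perturb}
Let $g$ and $\tilde g$ be admissible networks whose corresponding edges differ by at most $\varepsilon$ in sup-norm. If the edges of $g$ are $L$-Lipschitz, with $L\ge1$, then $\|g-\tilde g\|\le Dw^DL^{D-1}\varepsilon$.
\end{lemma}

\begin{proof}
Corresponding edges satisfy
\[
 |\varphi(z)-\tilde\varphi(\tilde z)|\le|\varphi(z)-\varphi(\tilde z)|+|\varphi(\tilde z)-\tilde\varphi(\tilde z)|\le L|z-\tilde z|+\varepsilon .
\]
For a common input, the largest difference $e_\ell$ between corresponding nodes of layer $\ell$ therefore obeys $e_0=0$ and $e_\ell\le w(Le_{\ell-1}+\varepsilon)$. Thus $e_D\le w\varepsilon\sum_{j=0}^{D-1}(wL)^j$.
\end{proof}

\begin{lemma}[Spline approximation]\label{lem:spline}
Let $\varphi\in W^{r,\infty}(I_\ell)$ satisfy $\|\varphi^{(j)}\|\le R$ for $0\le j\le r$. Then there is a spline $s=\sum_k\theta_kB_k$ on $I_\ell$ with
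\[
 \max_k|\theta_k|\le\|\varphi\|+O(R/J),\qquad\|s-\varphi\|=O(RJ^{-r}).
\]
\end{lemma}

\begin{proof}
Put $y=x-\sigma$ in \eqref{eq:marsden} and compare powers of $\sigma$. This shows that every polynomial $P$ of degree less than $m$ has an expansion $P=\sum_kc_k(P)B_k$, which is unique and hence linear in $P$. It also shows that $c_k((\cdot-x)^j)$ is the mean of the $\binom{m-1}{j}$ products of $j$ of the numbers $\xi_{k+1}-x,\dots,\xi_{k+m-1}-x$. Expanding $P$ about $x$ therefore gives
\begin{equation}\label{eq:coef}
 |c_k(P)-P(x)|\le\sum_{j=1}^{m-1}|P^{(j)}(x)|\,(mh)^j\qquad\text{for }x\in[\xi_k,\xi_{k+m}].
\end{equation}

Let $P_x$ be the Taylor polynomial of $\varphi$ of degree $r-1$ at $x$, and set $\theta_k=c_k(P_{\xi_k})$. Then \eqref{eq:coef} at $x=\xi_k$ gives $|\theta_k-\varphi(\xi_k)|=O(R/J)$, which proves the first bound. For the second, $\varphi(x)=P_x(x)$ implies
\[
 s(x)-\varphi(x)=\sum_kc_k(P_{\xi_k}-P_x)\,B_k(x).
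\]
Only indices $k$ with $x\in[\xi_k,\xi_{k+m}]$ contribute. For these, Taylor's theorem applied to $\varphi^{(j)}$ gives $|(P_{\xi_k}-P_x)^{(j)}(x)|\le R(mh)^{r-j}$ for $0\le j<r$, and the higher derivatives vanish. So $|c_k(P_{\xi_k}-P_x)|\le rR(mh)^r$ by \eqref{eq:coef}. The $B_k(x)$ are non-negative and sum to $1$, and the second bound follows.
\end{proof}

\end{document}
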